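# Dimension-free smoothed analysis of merit functions for second-order cone programs over cones of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the unconstrained reformulation of a linear second-order cone program by the one-parametric class of merit functions that contains the Fischer–Burmeister function. The program has $n$ variables and $m$ equations, with $m/n$ bounded away from $0$ and $1$. Its cones have bounded dimension, and a fixed fraction of them are nonpolyhedral. Its data are arbitrary up to a random perturbation of fixed relative size $\sigma$. We prove the following outside an event of exponentially small probability. If the constraint matrix has norm $O(1)$ and a primal-dual solution has norm $O(\sqrt n)$, then within distance $O(\sqrt n)$ of the solution the gradient of the merit function bounds the error, with a constant independent of $n$. After a duality gap term is added, the bound holds everywhere and gradient descent converges at a dimension-free linear rate. If the cost vector also has norm $O(\sqrt n)$, the solution is computed to root-mean-square error $\varepsilon$ in $O(mn\log(1/\varepsilon))$ operations. The constants depend on $\sigma$, and we do not obtain polynomial dependence. The error bound fails for linear programs.

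**Keywords** Second-order cone · Complementarity · Merit function · Smoothed analysis · Error bound

## 1 Introduction

The *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}$, where $\mathcal K^l=\{(x',x'')\in\mathbb R\times\mathbb R^{l-1}:\|x''\|\le x'\}$ and $\mathcal K^1=\mathbb R_+$. We treat the case that arises from the linear second-order cone program (SOCP)

$$\text{minimize }\langle c,x\rangle\quad\text{subject to }Ax=b,\ x\in\mathcal K, \tag{2}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Let $P$ and $Q$ be the orthogonal projections onto $\mathcal N=\ker A$ and $\mathcal N^\perp$, and let $\bar x=A^{\rm T}(AA^{\rm T})^{-1}b$. Following Chen and Tseng [10], we write the KKT conditions of (2) as (1) with

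$$F(\zeta)=\bar x+P\zeta,\qquad G(\zeta)=c-Q\zeta. \tag{3}$$

A solution $\zeta^*$ gives an optimal point $x^*=F(\zeta^*)$ and an optimal dual slack $s^*=G(\zeta^*)$.

Besides interior-point methods [1], one can solve (1) by minimizing a merit function. Extending a class of Kanzow and Kleinmichel [15], Chen and Pan [9] studied, for $0<\tau<4$,

$$\phi_\tau(x,y)=\big[(x-y)^2+\tau(x\circ y)\big]^{1/2}-(x+y),\qquad \psi_\tau=\tfrac12\|\phi_\tau\|^2,$$

where $\circ$ is the Jordan product. The value $\tau=2$ gives the Fischer–Burmeister function. We consider

$$f_\tau(\zeta)=\psi_\tau(F(\zeta),G(\zeta)),\qquad \hat f_\tau(\zeta)=f_\tau(\zeta)+\frac1{2n}\max\{0,\langle F(\zeta),G(\zeta)\rangle\}^2 .$$

The added term is of the kind used by Yamashita and Fukushima [23] to bound level sets. Chen and Pan proved that $f_\tau$ is smooth and that its stationary points solve monotone problems. They left the convergence analysis for future work.

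Local linear convergence of first-order methods for conic programs is known under strict complementarity [11, 14, 16], with constants that depend on the instance. The probabilistic estimates of such constants in [4, 22] concern polyhedral problems and grow polynomially with their size. Xiong [22] obtains $O(\sqrt{mn}\log(1/\varepsilon))$ iterations for the final phase of a primal-dual method on random linear programs, and Anagnostides and Sandholm [4] give smoothed bounds for matrix games. Condition numbers that measure the distance to infeasibility have smoothed bounds [12], and even dimension-free bounds for Gaussian data [3]. They do not give a Lipschitz error bound at the optimum.

In this paper we obtain constants that do not depend on the size of the problem. We work in the following smoothed model, in the sense of Spielman and Teng [21].

**Assumption 1.1** The numbers $d\in\mathbb N$ and $\alpha,\sigma\in(0,1)$ are fixed.

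- (A1) $n_i\le d$ for all $i$, and $\alpha n\le m\le(1-\alpha)n$.
- (A2) At least $\alpha n$ of the cones have dimension $n_i\ge3$.
- (A3) The entries of $A$ are independent, with densities bounded by $\sqrt n/\sigma$.
- (A4) Given $A$, the vector $(b,c)$ is Gaussian with covariance $\sigma^2I$. Its mean is arbitrary and may depend on $A$.

For example, take any instance, add $N(0,\sigma^2/n)$ noise to each entry of its matrix, and add $N(0,\sigma^2)$ noise to each entry of its vectors. The matrix then moves by $O(\sigma)$ in spectral norm. Purely random matrices, such as those with scaled uniform entries, are also covered.

Fix $R\ge1$. We call an instance *$R$-bounded* if $\|A\|\le R$ and it has a solution with $\|x^*\|^2+\|s^*\|^2\le R^2n$. Sufficient conditions are given in Section 6. Our main result (Theorem 5.1) says that under Assumption 1.1, outside an exponentially unlikely event, every $R$-bounded instance satisfies

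$$\|\nabla\hat f_\tau(\zeta)\|\ge\mu\|\zeta-\zeta^*\|\quad\text{for all }\zeta\in\mathbb R^n,$$

with $\mu>0$ depending only on $d,\alpha,\sigma,R,\tau$. The function $f_\tau$ and the natural residual obey such a bound within distance $O(\sqrt n)$ of $\zeta^*$. If also $\|c\|\le R\sqrt n$, each digit of the solution costs time linear in the size of the input (Corollary 5.1). Assumption (A2) cannot be dropped, since for Gaussian linear programs the constant tends to zero (Proposition 6.2).

Among order $n$ cones, one expects some to be very close to violating strict complementarity, so we cannot argue through a complementarity margin. We use a dimension count instead. In a nondegenerate linear program the optimal face has dimension exactly $m$, and conditioning is governed by a square matrix. We show that the faces of $x^*$ and $s^*$ in a perturbed SOCP fall short of the dimensions $m$ and $n-m$ by a fixed fraction of $n$. The relevant matrices are then rectangular, and they stay well conditioned when all nearly degenerate cones are added to them.

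Several tools have precedents. The law of the solution comes from a Kac–Rice type formula; compare [6], and the curvature measures used for Gaussian conic programs in [2]. Our net argument is of the kind used for no-gaps delocalization [20]. Rectangular submatrices yield stability of the Lasso in [7]. The central step is the exchange argument of Lemma 4.3, which proves the dimension deficit for arbitrary nominal data. Its moves are those of the down-up walk on bases [5].

A subscript $i$ denotes the block that belongs to $\mathcal K^{n_i}$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $d,\alpha,\sigma,R,\tau$ and on parameters declared fixed. An event is *negligible* if its probability is at most $Ce^{-n/C}$. Such a bound is trivial for bounded $n$, so the proofs assume that $n$ is large.

## 2 Preliminaries

On one block, $x\circ y=(\langle x,y\rangle,\,x'y''+y'x'')$, the identity is $e=(1,0)$, and the spectral values of $x$ are $x'\pm\|x''\|$. The symmetric matrix $L_x$ is defined by $L_xy=x\circ y$. These notions extend blockwise to $\mathbb R^n$. Let $w_+$ be the projection of $w$ onto $\mathcal K$, and put $w_-=(-w)_+$. Then $w=w_+-w_-$, and the complementary pairs are exactly the pairs $(w_+,w_-)$.

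Define

$$w=F(\zeta)-G(\zeta)=\zeta+\bar x-c,\qquad q=\bar x+Pc,\qquad H(w)=Qw_++Pw_-=w_+-Pw.$$

The natural residual is

$$\Phi(\zeta):=F(\zeta)-w_+=G(\zeta)-w_-=q-H(w). \tag{4}$$

Thus (1) is the equation $H(w)=q$. We write $w^*=x^*-s^*$ for a solution, so that $\|w^*\|^2=\|x^*\|^2+\|s^*\|^2$.

Put $M(w)=(Q-P)(H(w)-q)$, so that $\|M(w)\|=\|\Phi(\zeta)\|$. Between two points, let $g$ and $h$ be the increments of $-w_-$ and $w_+$. Then $\langle g_i,h_i\rangle\ge0$ for each $i$, and the increments of $w$ and $M$ are $g+h$ and $Pg+Qh$. Hence

$$\langle M(w)-M(\tilde w),w-\tilde w\rangle\ge\|M(w)-M(\tilde w)\|^2. \tag{5}$$

In particular $M$ is continuous and monotone, so the solution set is convex. We shall also use, for all $g,h$,

$$\langle g,h\rangle=\langle Pg,h\rangle+\langle g,Qh\rangle\le\|Pg-Qh\|\,(\|g\|+\|h\|). \tag{6}$$

A *frame* of a block of dimension $l\ge2$ is an orthonormal basis

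$$u_1=\frac{(1,o_1)}{\sqrt2},\qquad u_j=(0,o_j)\quad(1<j<l),\qquad u_l=\frac{(1,-o_1)}{\sqrt2},$$

where $(o_1,\dots,o_{l-1})$ is an orthogonal matrix. Haar measure on these matrices defines the uniform law on frames. For $l=1$ the frame is $u_1=1$. A frame $U=(u_{ij})$ of $\mathbb R^n$ consists of one frame for each block, and $dU$ denotes the product law.

The following facts come from the spectral formula for the projection [13].

**Property 2.1** The map $w_i\mapsto(w_i)_+$ is infinitely differentiable where no spectral value vanishes. Its Jacobian $D_i$ there is as follows.

(a) $D_i=I$ on $\operatorname{int}\mathcal K^{l}$, and $D_i=0$ on $-\operatorname{int}\mathcal K^{l}$.

(b) Otherwise the block is called *mixed*, and $w_i=\lambda u_1-\lambda'u_l$ for some frame and some $\lambda,\lambda'>0$. In every such frame, $(w_i)_+=\lambda u_1$ and

$$D_i=\operatorname{diag}(1,\omega,\dots,\omega,0),\qquad \omega=\frac{\lambda}{\lambda+\lambda'}.$$

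We call the frames in (b) *adapted* to $w_i$. In case (a), every frame is adapted. A block is *$\theta$-regular* if the moduli of its spectral values lie in $[\theta,1/\theta]$.

For a subset $J$ of an orthonormal basis $U$, let $E_J$ be its span. We call $U$ *$(\rho,\gamma)$-generic* if $\operatorname{dist}(v,E_J)\ge\gamma\|v\|$ in both of the following cases:

$$v\in\mathcal N,\ \ |J|\le m-\rho n;\qquad\qquad v\in\mathcal N^\perp,\ \ |J|\le n-m-\rho n.$$

The smallest angle between two subspaces is symmetric in them. So the two conditions say, respectively, that $\|Qh\|\ge\gamma\|h\|$ and $\|Ph\|\ge\gamma\|h\|$ for $h\in E_J$. The next lemma is proved in the Appendix.

**Lemma 2.1** *Assume (A1) and (A3). For every deterministic orthonormal basis $U$ and all $\rho,\gamma\in(0,1)$,*

$$\Pr\big(\|A\|\le R,\ U\text{ is not }(\rho,\gamma)\text{-generic}\big)\le C^n\gamma^{\rho n},$$

$$\Pr\big(\|A\|\le R,\ AA^{\rm T}\not\succeq\gamma^2I\big)\le C^n\gamma^{\alpha n},$$

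*where $C$ is independent of $U,\rho,\gamma$.*

## 3 Properties of the function $\psi_\tau$

The gradient of $\psi_\tau$ is globally Lipschitz on each block [17]. Since $\psi_\tau$ is a sum over blocks, its Lipschitz constant depends only on $d$ and $\tau$.

Write $\phi=\phi_\tau(x,y)$, $z=\phi+x+y$, and $(g,h)=(\nabla_x\psi_\tau,\nabla_y\psi_\tau)(x,y)$. When $z\in\operatorname{int}\mathcal K$, Proposition 3.2 of [9] gives

$$g=\big(L_{x+\frac{\tau-2}2y}L_z^{-1}-I\big)\phi,\qquad h=\big(L_{y+\frac{\tau-2}2x}L_z^{-1}-I\big)\phi. \tag{7}$$

At every point and in every block, Lemma 4.1 of [9] gives

$$\langle x_i,g_i\rangle+\langle y_i,h_i\rangle=\|\phi_i\|^2,\qquad \langle g_i,h_i\rangle\ge0. \tag{8}$$

The following estimates are proved in the Appendix. For $\tau=2$, part (a) is in [8].

**Lemma 3.1** *For all $x,y\in\mathbb R^n$:*

(a) $(2-\sqrt\tau)\|x-(x-y)_+\|\le\|\phi\|\le(2+\sqrt\tau)\|x-(x-y)_+\|$;

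(b) $\|g\|,\|h\|\le2\|\phi\|$, *and* $\|z\|^2\langle g,h\rangle\ge\frac\tau4\|\phi\|^4$;

(c) $\langle g+h,\phi\rangle\le-(2-\sqrt\tau)\|\phi\|^2$;

(d) $\|z\|^2\le2(\|x\|^2+\|y\|^2)$, *and* $\langle x+y,\phi\rangle\le0$ *if* $\langle x,y\rangle\ge0$.

Near a regular block, the gradient and the projection satisfy the same linear relation to first order.

**Lemma 3.2** *Fix $\theta\in(0,1)$. Let $w^*\in\mathbb R^l$, $l\le d$, be $\theta$-regular. Put $x^*=w^*_+$ and $s^*=w^*_-$, and let $D$ be the Jacobian of the projection at $w^*$. If $(x,y)$ is at distance $r\le1/C$ from $(x^*,s^*)$, then $\|h-D(g+h)\|\le Cr^2$ for each of the pairs*

$$(g,h)=\big(s^*-(x-y)_-,\ (x-y)_+-x^*\big),\qquad (g,h)=\nabla\psi_\tau(x,y). \tag{9}$$

*Proof* The $\theta$-regular points form a compact set, so the Taylor estimates below are uniform. For the first pair, $g+h=x-y-w^*$, and the claim is Taylor's formula for the projection.

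For the second pair, at $(x^*,s^*)$ we have $z=x^*+s^*\in\operatorname{int}\mathcal K^l$. In an adapted frame, $L_{x^*}L_z^{-1}=D$ and $L_{s^*}L_z^{-1}=I-D$. Since $\phi=O(r)$, formula (7) yields

$$g=-\tfrac{4-\tau}2(I-D)\phi+O(r^2),\qquad h=-\tfrac{4-\tau}2D\phi+O(r^2).$$

The claim follows. □

## 4 Structure of the perturbed solution

Assumption 1.1 is in force in this section. The matrix $A$ has rank $m$ almost surely. Given such an $A$ with $\|A\|\le R$, the vector $q$ is Gaussian with covariance at least $\Lambda^{-1}I$, where $\Lambda=R^2/\sigma^2$. Its density $\pi$ is a multiple of $e^{-\Psi}$, where $\Psi$ is a quadratic with minimum zero, and

$$\pi\le\Lambda^{n/2},\qquad \nabla^2\Psi\preceq\Lambda I,\qquad \|\nabla\Psi\|^2\le2\Lambda\Psi. \tag{10}$$

Since $2\Psi(q)$ is chi-squared with $n$ degrees of freedom, the event $\Psi(q)>n$ is negligible.

We first attach to the solution an analogue of the optimal basis of a linear program. A *state* of block $i$ is an integer $k_i\in\{0,\dots,n_i\}$. Given a frame $U$ and a state vector $k$, call $u_{ij}$ *basic* if $j\le k_i$. Put $|k|=\sum_ik_i$, and let $\Delta(U,k)\in[0,1]$ be the Gram determinant of the vectors $Qu_{ij}$ with $u_{ij}$ basic.

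Given a block $w_i\in\mathbb R^l$ with nonzero spectral values, define a probability $p(\cdot\mid w_i)$ on states. It is concentrated at $l$ on $\operatorname{int}\mathcal K^l$ and at $0$ on $-\operatorname{int}\mathcal K^l$. For a mixed block,

$$p(a\mid w_i)=\binom{l-2}{a-1}\omega^{a-1}(1-\omega)^{l-1-a},\qquad 1\le a\le l-1.$$

Let $\mathcal L$ be the measure on triples $(w,U,k)$ obtained by taking $w$ with Lebesgue measure, then a uniform adapted frame, and independently states with the laws $p(\cdot\mid w_i)$.

On the mixed region, Lebesgue measure is a multiple of $(\lambda+\lambda')^{l-2}d\lambda\,d\lambda'\,do_1$. Therefore

$$\mathcal L(dw,dU,k)=\nu_{U,k}(dw)\,dU,$$

where $\nu_{U,k}$ is a product of measures on the blocks. The factor is Lebesgue measure on $-\mathcal K^l$ in state $0$ and on $\mathcal K^l$ in state $l$. In any other state $a$, it is the image of a positive multiple of

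$$\lambda^{a-1}(\lambda')^{l-1-a}\,d\lambda\,d\lambda'\qquad(\lambda,\lambda'>0)$$

under $(\lambda,\lambda')\mapsto\lambda u_1-\lambda'u_l$. Each factor gives every centered ball a positive finite mass that does not depend on the frame.

**Lemma 4.1** *Almost surely there is at most one solution. On the event that it exists, one can define a random frame $U$ and state vector $k$ such that, given $A$, the triple $(w^*,U,k)$ has the law*

$$\mathbf 1_{\{|k|=m\}}\,\Delta(U,k)\,\pi(H(w))\,\nu_{U,k}(dw)\,dU. \tag{11}$$

*In particular, this measure has total mass at most one.*

*Proof* The map $H$ is Lipschitz, with Jacobian $D-P$ almost everywhere, where $D=\operatorname{diag}(D_i)$. For Borel $\varphi\ge0$, the area formula gives

$$\int\varphi(w)\,|\det(D-P)|\,\pi(H(w))\,dw=\int\sum_{w\in H^{-1}(q)}\varphi(w)\,\pi(q)\,dq.$$

Taking indicators of balls shows that almost every fiber is countable. The fibers are convex, so almost every fiber has at most one point. Hence $w^*$ has density $|\det(D-P)|\,\pi(H(w))$.

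Let $U$ be an adapted frame, with $Du=\omega_uu$ for $u\in U$. The matrix $(Q-P)(D-P)$ maps $u$ to $\omega_uQu+(1-\omega_u)Pu$. Expand its determinant by columns in the basis $U$. Each term has the columns $Qu$ for $u$ in a set $B$ and the columns $Pu$ for $u\notin B$.

Such a term vanishes unless $|B|=m$ and the vectors $Qu$, $u\in B$, form a basis of $\mathcal N^\perp$. In that case, column operations turn each remaining $Pu$ into $u$. The determinant is then the Gram determinant $\Delta(B)$ of $(Qu)_{u\in B}$. By symmetry, it is also the Gram determinant of $(Pu)_{u\notin B}$. Since $Q-P$ is orthogonal,

$$|\det(D-P)|=\sum_{|B|=m}\Delta(B)\prod_{u\in B}\omega_u\prod_{u\notin B}(1-\omega_u).$$

Average this identity over adapted frames. In a mixed block, a set $B$ of nonzero weight contains $u_1$ and omits $u_l$, and the vectors $u_2,\dots,u_{l-1}$ are exchangeable. So the average of $\Delta(B)$ depends only on the number of elements of $B$ in each block, and

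$$|\det(D-P)|=\mathbb E_U\sum_{|k|=m}\Delta(U,k)\prod_ip(k_i\mid w_i).$$

Thus the $w$-marginal of (11) is the law of $w^*$. Draw $(U,k)$ from the corresponding conditional law. □

By (10), the measure (11) is at most $C^n\mathcal L$. This crude bound is enough to handle the dependence of $U$ on $A$.

**Lemma 4.2** *For each fixed $\rho\in(0,1)$ there are constants $\gamma,\theta>0$ with the following property. Outside a negligible event, if the instance is $R$-bounded, then $U$ is $(\rho,\gamma)$-generic and at most $\rho n$ blocks of $w^*$ fail to be $\theta$-regular.*

*Proof* The ball $\|w\|\le R\sqrt n$ has volume at most $C^n$ and is invariant under rotations of each block about its axis. Hence the $U$-marginal of (11), restricted to this ball, is at most $C^ndU$. By Fubini's theorem and Lemma 2.1, the first property fails for an $R$-bounded instance with probability at most $C^n\gamma^{\rho n}$. This is at most $e^{-n}$ for small $\gamma$.

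On the same ball, the law of $w^*$ is at most $C^n$ times standard Gaussian measure. Under that measure the blocks are independent, and each fails to be $\theta$-regular with probability at most some $\eta(\theta)$, where $\eta(\theta)\to0$ as $\theta\to0$. So the second property fails with probability at most $C^n2^n\eta(\theta)^{\rho n}$, which is at most $e^{-n}$ for small $\theta$. □

By (A1) and (A2), we can fix a dimension $l\ge3$ shared by at least $\alpha n/d$ blocks. Let $N_a(k)$ be the number of blocks of dimension $l$ in state $a$. The next lemma shows that a state adjacent to a frequent state cannot be rare.

**Lemma 4.3** *For each fixed $\rho\in(0,1)$ there is a constant $\delta\in(0,\rho)$ with the following property. If $a,a'\in\{0,\dots,l\}$ and $|a-a'|=1$, then the event*

$$\text{the instance is $R$-bounded},\qquad N_a\ge\rho n,\qquad N_{a'}\le\delta n$$

*is negligible.*

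*Proof* Interchange $P$ and $Q$, replace $w$ by $-w$ and $m$ by $n-m$, reverse each frame, and replace $k_i$ by $n_i-k_i$. This preserves genericity. It also preserves the form of (11), by the two expressions for $\Delta(B)$ found above. Hence we may assume $a'=a+1$.

Take $\gamma$ from Lemma 4.2 applied with $\rho/4$. Fix $A$ with $\|A\|\le R$ and a $(\rho/4,\gamma)$-generic frame $U$. We omit $U$ from the notation.

*Step 1: changing one block.* Put $\mathcal E(w)=\|w\|^2+\Psi(H(w))$. Call block $i$ *tame* at $w$ if the $i$th blocks of

$$w,\qquad P\nabla\Psi(H(w)),\qquad Q\nabla\Psi(H(w))$$

all have norm at most $T$. If $\mathcal E(w)\le(R^2+2)n$, then by (10) at most $Cn/T^2$ blocks are not tame. Fix a constant $T\ge1$ that makes this number at most $\min\{\rho/4,\alpha/(2d)\}\,n$.

Let $\tilde w$ be obtained from $w$ by replacing a tame block with any vector of norm at most one. The changes in $w_+$ and $w_-$ are supported on that block and have norm at most $T+1$. By (10),

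$$\Psi(H(\tilde w))\le\Psi(H(w))+2T(T+1)+\Lambda(T+1)^2.$$

So there is a constant $C_1$ such that

$$\mathcal E(\tilde w)\le\mathcal E(w)+C_1,\qquad \pi(H(w))\le e^{C_1}\pi(H(\tilde w)). \tag{12}$$

For integers $t\ge0$, define

$$W_t=\{w:\mathcal E(w)\le(R^2+1)n+C_1t\},\qquad Z_t(k)=\int_{W_t}\pi(H(w))\,\nu_k(dw).$$

Let $Z_t^i(k)$ be the same integral, restricted to those $w$ at which block $i$ is tame.

Suppose that $\tilde k$ differs from $k$ only in block $i$. Integrate the second inequality in (12) over the old value of this block, which lies in the ball of radius $T$, and over its new value in the unit ball. The masses of these balls are bounded above and below by positive constants. Integrating over the other blocks gives a constant $C_2$ with

$$Z_t^i(k)\le C_2Z_{t+1}(\tilde k). \tag{13}$$

Now set

$$\delta=\min\Big\{\frac\rho4,\ \frac1{C_1},\ \frac{\alpha\gamma^2}{8dC_2^2}\Big\},\qquad \mathcal S_t=\{k:N_a(k)\ge\rho n-t,\ N_{a+1}(k)\le\delta n+t\},$$

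and

$$X_t=\sum_{k\in\mathcal S_t,\ |k|=m}\Delta(k)Z_t(k),\qquad Y_t=\sum_{k\in\mathcal S_t,\ |k|=m-1}\Delta(k)Z_t(k).$$

Changing one state takes $\mathcal S_t$ into $\mathcal S_{t+1}$. Below we assume $t+1\le\delta n$, so the bound on the number of blocks that are not tame holds on $W_t$.

Write $k\pm\mathbf e_i$ for the result of raising or lowering the state of block $i$ by one. If $|k|=m-1$, choose a unit vector $v\in\mathcal N^\perp$ orthogonal to all basic vectors. Then

$$\Delta(k+\mathbf e_i)=\Delta(k)\,\langle v,u_{i,k_i+1}\rangle^2\qquad(k_i<n_i). \tag{14}$$

This is the base-times-height formula when $\Delta(k)>0$, and both sides vanish otherwise. Bessel's inequality gives $\sum_i\Delta(k+\mathbf e_i)\le\Delta(k)$.

*Step 2: removing a basic vector.* If $|k|=m$, at least $\alpha n/d$ blocks have $k_i\ge1$. At each $w\in W_t$, at least $\alpha n/(2d)$ of them are tame. By (13) and (14),

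$$\begin{aligned}\frac{\alpha n}{2d}X_t&\le\sum_{k\in\mathcal S_t,\,|k|=m}\ \sum_{i:\,k_i\ge1}\Delta(k)Z_t^i(k)\\&\le C_2\sum_{\tilde k\in\mathcal S_{t+1},\,|\tilde k|=m-1}Z_{t+1}(\tilde k)\sum_i\Delta(\tilde k+\mathbf e_i)\ \le\ C_2Y_{t+1}.\end{aligned} \tag{15}$$

*Step 3: adding a basic vector.* Let $k\in\mathcal S_t$ with $|k|=m-1$, and let $w\in W_t$. The set $\mathcal T$ of tame blocks of dimension $l$ in state $a$ has at least $\rho n/2$ elements.

Let $J$ consist of the nonbasic frame vectors other than $u_{i,a+1}$, $i\in\mathcal T$. Then $|J|\le n-m+1-\rho n/2\le n-m-\rho n/4$. Since $v$ is orthogonal to the basic vectors, genericity gives

$$\sum_{i\in\mathcal T}\langle v,u_{i,a+1}\rangle^2=\operatorname{dist}(v,E_J)^2\ge\gamma^2.$$

Multiply by $\Delta(k)$, integrate over $w$, and use (14) and (13):

$$\begin{aligned}\gamma^2Y_t&\le\sum_{k\in\mathcal S_t,\,|k|=m-1}\ \sum_{i:\,n_i=l,\,k_i=a}\Delta(k+\mathbf e_i)Z_t^i(k)\\&\le C_2\sum_{\tilde k\in\mathcal S_{t+1},\,|\tilde k|=m}N_{a+1}(\tilde k)\,\Delta(\tilde k)Z_{t+1}(\tilde k)\ \le\ 2C_2\,\delta n\,X_{t+1}.\end{aligned} \tag{16}$$

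The second inequality holds because each $\tilde k$ arises from at most $N_{a+1}(\tilde k)$ pairs $(k,i)$.

*Step 4: iteration.* By (15), (16) and the choice of $\delta$, we have $X_t\le X_{t+2}/2$ whenever $t+2\le\delta n$. Hence $X_0\le2^{-j}X_{2j}$ for $j=\lfloor\delta n/2\rfloor$.

By Lemma 4.1, the integral of $X_{2j}$ over generic frames is at most one. The integral of $X_0$ bounds the conditional probability that the event in the statement occurs with $U$ generic and $\Psi(q)\le n$. That probability is therefore at most $2^{-j}$. Averaging over $A$ and adding the two negligible exceptions completes the proof. □

**Proposition 4.1** *There are constants $\kappa,\gamma,\theta>0$ such that, outside a negligible event, every $R$-bounded instance has a unique solution $w^*$, the projection has a Jacobian $D$ at $w^*$, and:*

(a) *the eigenvalues $1$ and $0$ of $D$ have multiplicities at most $m-3\kappa n$ and $n-m-3\kappa n$, respectively;*

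(b) *$D$ is diagonal in a $(\kappa,\gamma)$-generic frame;*

(c) *all but at most $\kappa n/d$ blocks of $w^*$ are $\theta$-regular.*

*Proof* Some state $a$ has $N_a\ge\rho_0n$, where $\rho_0=\alpha/(d(d+1))$. Let $\rho_{j+1}$ be the constant that Lemma 4.3 provides for $\rho_j$. Applying that lemma finitely many times, we find that outside a negligible event $N_a\ge\rho_dn$ for every state $a$. Put $\kappa=\rho_d/3$.

By Property 2.1, block $i$ contributes at most $k_i$ to the multiplicity of $1$ and at most $n_i-k_i$ to that of $0$. A block of dimension $l\ge3$ in state $1$ or $2$ is mixed, so it contributes exactly one to each. The multiplicities are therefore at most $m-N_2$ and $n-m-N_1$, which proves (a). Parts (b) and (c) follow from Lemma 4.2 with $\rho=\kappa/d$. □

## 5 Error bounds and convergence

We first turn Proposition 4.1 into an inequality that tolerates a small exceptional set of blocks. This set may depend on the point at which the merit function is evaluated.

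**Lemma 5.1** *Suppose that the conclusions of Proposition 4.1 hold. Let $\mathcal G$ be a set of $\theta$-regular blocks that omits at most $2\kappa n/d$ of the $N$ blocks. If $g,h\in\mathbb R^n$ and $\eta\ge0$ satisfy*

$$\sum_{i\in\mathcal G}\|h_i-D_i(g_i+h_i)\|^2\le\eta^2,\qquad \sum_{i\notin\mathcal G}\langle g_i,h_i\rangle\ge-\eta^2,$$

*then $\|g\|+\|h\|\le C(\|Pg-Qh\|+\eta)$.*

*Proof* Put $v=g+h$, $\Sigma=\|g\|+\|h\|$ and $\xi=\|Pg-Qh\|+\eta$. For $i\in\mathcal G$, write $h_i=D_iv_i+\epsilon_i$ and $g_i=(I-D_i)v_i-\epsilon_i$. Then

$$\langle g_i,h_i\rangle=\langle v_i,D_i(I-D_i)v_i\rangle+\langle\epsilon_i,(I-2D_i)v_i\rangle-\|\epsilon_i\|^2.$$

Summing over $\mathcal G$ and using (6), we get

$$V:=\sum_{i\in\mathcal G}\langle v_i,D_i(I-D_i)v_i\rangle\le\langle g,h\rangle+\eta\Sigma+2\eta^2\le\xi\Sigma+2\xi^2.$$

Let $J_1$ consist of the frame vectors with eigenvalue $1$, together with all frame vectors of the blocks outside $\mathcal G$. Define $J_0$ in the same way with eigenvalue $0$. Then $|J_1|\le m-\kappa n$ and $|J_0|\le n-m-\kappa n$.

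In a regular block, an eigenvalue $\omega\in(0,1)$ satisfies $\theta^2\le\omega/(1-\omega)\le\theta^{-2}$. So $\omega^2$ and $(1-\omega)^2$ are both at most $\theta^{-2}\omega(1-\omega)$, and

$$\max\{\operatorname{dist}(h,E_{J_1}),\ \operatorname{dist}(g,E_{J_0})\}\le\eta+\theta^{-1}\sqrt V.$$

Genericity gives $\|h\|\le C(\|Qh\|+\operatorname{dist}(h,E_{J_1}))$ and $\|g\|\le C(\|Pg\|+\operatorname{dist}(g,E_{J_0}))$. Hence $\Sigma\le C(\xi+\sqrt{\xi\Sigma})$, which implies $\Sigma\le C\xi$. □

We can now prove the main result.

**Theorem 5.1** *Let Assumption 1.1 hold, and fix $R\ge1$ and $\tau\in(0,4)$. There is $\mu>0$, depending only on $d,\alpha,\sigma,R,\tau$, such that the following holds with probability at least $1-\mu^{-1}e^{-\mu n}$. If the instance is $R$-bounded, then its solution $\zeta^*$ is unique, and for every $\zeta\in\mathbb R^n$, with $r=\|\zeta-\zeta^*\|$,*

(a) $\|\Phi(\zeta)\|\ge\mu\min\{r,\sqrt n\}$;

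(b) $\|\nabla f_\tau(\zeta)\|\ge\mu r\,(1+r/\sqrt n)^{-3}$;

(c) $\|\nabla\hat f_\tau(\zeta)\|\ge\mu r$.

*Proof* Assume the conclusions of Proposition 4.1. Write $F,G,\Phi$ for the values at $\zeta$, and put $\phi=\phi_\tau(F,G)$ and $\Gamma=\langle F,G\rangle$. By (3), the gap is affine in $\zeta$:

$$\Gamma=\langle Ps^*-Qx^*,\zeta-\zeta^*\rangle,\qquad \nabla\Gamma=Ps^*-Qx^*=PG-QF,\qquad\|\nabla\Gamma\|\le R\sqrt n. \tag{17}$$

Let $r_i$ be the distance from $(F_i,G_i)$ to $(x_i^*,s_i^*)$, so that $\sum_ir_i^2=r^2$. Let $\beta\in(0,1)$ be a small constant, to be fixed at the end of Case (1). Until then, the constants $C$ do not depend on it.

Case (1): $r\le\beta\sqrt n$. Let $\mathcal G$ be the set of $\theta$-regular blocks with $r_i\le\beta\sqrt{d/\kappa}$. It omits at most $2\kappa n/d$ blocks. For small $\beta$, Lemma 3.2 shows that both pairs in (9), taken at $(F,G)$, satisfy

$$\sum_{i\in\mathcal G}\|h_i-D_i(g_i+h_i)\|^2\le C\beta^2r^2. \tag{18}$$

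The first pair has $\langle g_i,h_i\rangle\ge0$, $g+h=\zeta-\zeta^*$ and $Pg-Qh=\Phi$. Lemma 5.1 gives $r\le C(\|\Phi\|+\beta r)$. Thus, for small $\beta$,

$$r\le C\|\Phi\|. \tag{19}$$

From now on let $(g,h)=\nabla\psi_\tau(F,G)$. We treat both merit functions at once: take $f=f_\tau$ and $t=0$, or $f=\hat f_\tau$ and $t=\max\{0,\Gamma\}/n$. By (17), we have $t\le R\beta$ and

$$\nabla f=P\tilde g-Q\tilde h,\qquad\text{where }\tilde g=g+ts^*,\quad\tilde h=h+tx^*.$$

Since $D(x^*+s^*)=x^*$, the pair $(\tilde g,\tilde h)$ also satisfies (18). By (8) and the bound $\|g_i\|+\|h_i\|\le Cr_i$,

$$\langle\tilde g_i,\tilde h_i\rangle=\langle g_i,h_i\rangle+t\big(\|\phi_i\|^2-\langle g_i,F_i-x_i^*\rangle-\langle h_i,G_i-s_i^*\rangle\big)\ge-C\beta r_i^2.$$

Lemma 5.1 therefore gives $\|\tilde g\|+\|\tilde h\|\le C(\|\nabla f\|+\sqrt\beta\,r)$.

On the other hand, $t>0$ only if $\Gamma>0$. So Lemma 3.1(c) and (d) give

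$$(2-\sqrt\tau)\|\phi\|\le\|g+h+t(F+G)\|\le\|\tilde g+\tilde h\|+tr.$$

With (19) and Lemma 3.1(a), we obtain $r\le C(\|\nabla f\|+\sqrt\beta\,r)$. Fix $\beta$ small enough to absorb the last term. All three assertions hold in this case.

Case (2): $r>\beta\sqrt n$. Put $v=(\zeta-\zeta^*)/r$ and $\tilde w=w^*+\beta\sqrt n\,v$. By (5) and (19),

$$\|\Phi\|\ge\langle M(w),v\rangle\ge\langle M(\tilde w),v\rangle\ge\frac{\|M(\tilde w)\|^2}{\beta\sqrt n}\ge\frac{\sqrt n}C. \tag{20}$$

This proves (a). By (6), (20) and Lemma 3.1,

$$\|\nabla f_\tau\|\ge\frac{\langle g,h\rangle}{4\|\phi\|}\ge\frac{\tau\|\phi\|^3}{16\|z\|^2}\ge\frac{n^{3/2}}{C(\sqrt n+r)^2},$$

which proves (b).

For (c), put $t=\max\{0,\Gamma\}/n$ and

$$\chi(\zeta)=\operatorname{dist}(F,\mathcal K)+\operatorname{dist}(G,\mathcal K)+t\sqrt n.$$

This function is convex by (17), vanishes at $\zeta^*$, and is at most $C\hat f_\tau^{1/2}$. On the sphere $r=\sqrt n$, identity (4) gives

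$$\|\Phi\|^2=\Gamma-\langle F,w_-\rangle-\langle G,w_+\rangle\le C\sqrt n\,\chi.$$

Thus $\chi\ge\sqrt n/C$ on this sphere, by (20). Convexity then yields $\hat f_\tau\ge r^2/C$ for all $r\ge\sqrt n$. By (8) and (17),

$$\langle\nabla\hat f_\tau,\zeta-\zeta^*\rangle=2\hat f_\tau-\langle g,x^*\rangle-\langle h,s^*\rangle\ge2\hat f_\tau-C(n\hat f_\tau)^{1/2}.$$

Hence (c) holds for $r\ge S\sqrt n$, where $S$ is a sufficiently large constant.

Finally, let $\beta\sqrt n<r<S\sqrt n$. The vectors $g+tG$ and $h+tF$ have norm at most $C\sqrt n$, and $\nabla\hat f_\tau=P(g+tG)-Q(h+tF)$. By (8), (20) and Lemma 3.1,

$$\langle g+tG,h+tF\rangle=\langle g,h\rangle+t\|\phi\|^2+t^2\Gamma\ge\langle g,h\rangle\ge n/C.$$

Now (6) gives $\|\nabla\hat f_\tau\|\ge\sqrt n/C$, which proves (c) in the remaining range. □

By Section 3 and (17), the gradients of $f_\tau$ and $\hat f_\tau$ have a common Lipschitz constant $\ell$ that depends only on $d,\tau,R$.

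**Corollary 5.1** *Under Assumption 1.1, outside a negligible event, the following hold for every $R$-bounded instance.*

(a) *From any starting point, the iteration $\zeta^{j+1}=\zeta^j-\ell^{-1}\nabla\hat f_\tau(\zeta^j)$ satisfies*

$$\|\zeta^j-\zeta^*\|\le\frac\ell\mu\Big(1-\frac{\mu^2}{\ell^2}\Big)^{j/2}\|\zeta^0-\zeta^*\|.$$

*The same holds for $f_\tau$, with $\mu/8$ in place of $\mu$, if $f_\tau(\zeta^0)<(2-\sqrt\tau)^2\mu^2n/2$.*

(b) *If $\|c\|\le R\sqrt n$ and $0<\varepsilon\le1/2$, then $(x^*,s^*)$ can be computed to distance $\varepsilon\sqrt n$ with $C\log(1/\varepsilon)$ products with $A$ and $A^{\rm T}$. The total cost is at most $Cmn\log(1/\varepsilon)$ real arithmetic operations and square roots.*

*Proof* (a) A gradient step decreases $\hat f_\tau$ by at least $\|\nabla\hat f_\tau\|^2/(2\ell)$. Moreover,

$$\mu^2r^2\le\|\nabla\hat f_\tau\|^2\le2\ell\hat f_\tau\le\ell^2r^2.$$

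So each step multiplies $\hat f_\tau$ by at most $1-\mu^2/\ell^2$, and the estimate follows. For $f_\tau$, Lemma 3.1(a) and Theorem 5.1(a) confine the initial level set to $r<\sqrt n$. There Theorem 5.1(b) gives the constant $\mu/8$.

(b) We use the Douglas–Rachford map

$$w\mapsto w-M(w)=w_+-c-A^{\rm T}y(w),\qquad AA^{\rm T}y(w)=A(w_++w_--c)-b.$$

By (5), $\|w-M(w)-w^*\|^2\le\|w-w^*\|^2-\|M(w)\|^2$. By Theorem 5.1(a), on the ball $\|w-w^*\|\le(R+1)\sqrt n$ the map reduces the distance to $w^*$ by a constant factor $\lambda_0<1$.

Put $\lambda=(1+\lambda_0)/2$. Start from $w^0=0$, and in step $j$ compute $y(w^j)$ with error at most $(1-\lambda)\lambda^j\sqrt n/R$. The resulting errors in $w$ sum to at most $\sqrt n$. So the iterates stay in the ball, and $\|w^j-w^*\|\le C\lambda^j\sqrt n$.

By Lemma 2.1 we may assume $C^{-1}I\preceq AA^{\rm T}\preceq R^2I$. Then $\|y(w^0)\|\le C\sqrt n$ and $\|y(w^{j+1})-y(w^j)\|\le C\lambda^j\sqrt n$. Starting from the previous approximation, a bounded number of Richardson steps on the linear system therefore reaches the required accuracy. All other work costs $O(n)$ per iteration. Finally, the distance from $(w^j_+,w^j_-)$ to $(x^*,s^*)$ is at most $\|w^j-w^*\|$. □

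## 6 Scope of the assumptions

Boundedness is a condition on scale and feasibility. For instance, it follows from Renegar's estimates [18] if $(A,b/\sqrt n,c/\sqrt n)$ has bounded norm and its distance to primal or dual infeasibility is bounded below. That condition survives small perturbations. The next result covers the construction of instances from interior points, with any nominal matrix of bounded norm.

**Proposition 6.1** *Assume (A1) and (A4), and assume (A3) with a fixed $\sigma_0$ in place of $\sigma$. Let $(b,c)$ have conditional mean $(Ax^0,s^0)$, where $x^0,s^0\in e+\mathcal K$ have norms at most $R_0\sqrt n$ and $R_0\ge1$. There are $\sigma_1\in(0,\sigma_0]$ and $R$, depending only on $d,\alpha,\sigma_0,R_0$, with the following property. For $\sigma\le\sigma_1$, outside a negligible event, $\|A\|\le R_0$ implies that the instance is $R$-bounded.*

*Proof* Here the constants depend only on $d,\alpha,\sigma_0,R_0$. By Lemma 2.1, we may assume that the standard basis is $(\alpha/2,\gamma)$-generic and that $AA^{\rm T}\succeq\gamma^2I$. Deleting the $j$ largest coordinates of a vector $v$ leaves norm at most $\|v\|_1/\sqrt j$. Taking $j=\lfloor\alpha n/2\rfloor$ gives

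$$\sqrt n\,\|v\|\le C\|v\|_1\qquad(v\in\mathcal N\cup\mathcal N^\perp). \tag{21}$$

Also $\|v\|_1\le\sqrt{2d}\,\langle e,v\rangle$ for $v\in\mathcal K$.

Outside a negligible event, $b=Ax^1$ for some $x^1$ with $\|x^1-x^0\|+\|c-s^0\|\le C\sigma\sqrt n$. For small $\sigma$, (21) shows that $\langle c,v\rangle>0$ for all nonzero $v\in\mathcal K\cap\mathcal N$, and that $\langle x^1,v\rangle>0$ for all nonzero $v\in\mathcal K\cap\mathcal N^\perp$. By separation, (2) and its dual are strictly feasible, so a solution exists.

From $\langle x^*-x^1,s^*-c\rangle=0$ we get

$$\langle e,x^*+s^*\rangle\le Cn+C\sigma\sqrt n\,(\|x^*\|+\|s^*\|).$$

Applying (21) to $x^*-x^1$ and $s^*-c$ gives $\|x^*\|+\|s^*\|\le C\sqrt n+C\sigma(\|x^*\|+\|s^*\|)$. Choose $\sigma_1$ so that $C\sigma_1\le1/2$. □

This proposition does not use (A2), so it also produces bounded linear programs. For these, the conclusion of Theorem 5.1 can fail.

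**Proposition 6.2** *Let $\mathcal K=\mathbb R^n_+$, assume (A1) and (A4), and let $A$ have independent $N(0,1/n)$ entries. Outside a negligible event, every solution $\zeta^*$ has points $\zeta\ne\zeta^*$ arbitrarily close to it with*

$$\|\Phi(\zeta)\|+\|\nabla f_\tau(\zeta)\|\le Cn^{-1/2}\|\zeta-\zeta^*\|.$$

*Proof* For an $m\times m$ submatrix $B$ of $A$, the matrix $W=B^{\rm T}B$ has density proportional to $(\det W)^{-1/2}e^{-n\operatorname{tr}W/2}$. Translating $W$ by $(2/m)I$ shows that $\Pr(W\succeq(2/m)I)\le e^{-n}$. There are at most $2^n$ such submatrices. So, outside a negligible event, each of them has a singular value at most $\sqrt{2/m}$. We may also assume $\|A\|\le3$ and, by Lemma 2.1, $AA^{\rm T}\succeq C^{-1}I$.

Almost surely $b$ is not in the span of any $m-1$ columns, so $x^*$ has at least $m$ positive entries. Hence some unit vector $v$ supported on these entries satisfies $\|Qv\|\le Cn^{-1/2}$. For small $t$ we have $\Phi(\zeta^*+tv)=-tQv$. Lemma 3.1(a) and (b) give the bound on the gradient. □

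## 7 Conclusions

For perturbed, $R$-bounded SOCPs that satisfy Assumption 1.1, we have shown that the merit function approach has a condition number independent of the size of the problem. The nonpolyhedral cones are the cause: they lower the dimensions of both optimal faces by a fixed fraction of $n$.

The result holds for every $\tau\in(0,4)$. The computation in Lemma 3.2 also shows that the Hessian of $f_\tau$ at a strictly complementary solution is $\frac{(4-\tau)^2}4(P-D)^2$. Its condition number does not depend on $\tau$, so it cannot explain the differences between parameters reported in [9].

Our constants come from repeated exponentiation and have no numerical value. The true dependence on $\sigma$ remains open. So do the cases of large cones, nonlinear objectives and perturbations that preserve sparsity, which would be needed to cover the test problems of [9].

## Appendix: Proofs of Lemmas 2.1 and 3.1

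*Proof of Lemma 2.1* We use Theorem 1.1 of [19]: if a random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto any $p$-dimensional subspace has density at most $(C_0K)^p$, where $C_0$ is absolute. Regard $A$ as a vector in $\mathbb R^{mn}$. A ball of radius $t$ in $\mathbb R^p$ has volume at most $(5t/\sqrt p)^p$. So, for $p\ge\alpha n$, a fixed $p$-dimensional projection of $A$ has norm at most $2R\gamma$ with probability at most $(C\gamma)^p$.

Suppose that $\|A\|\le R$ and that the first genericity condition fails for $J$. Then some unit $h\in E_J$ has $\|Ah\|\le R\gamma$. The unit sphere of $E_J$ has a $\gamma$-net of at most $(3/\gamma)^{|J|}$ points, and one of them satisfies $\|A\tilde h\|\le2R\gamma$. For a fixed unit $\tilde h$, the vector $A\tilde h$ is an $m$-dimensional projection of $A$. The probability is therefore at most $C^n\gamma^{m-|J|}\le C^n\gamma^{\rho n}$.

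If the second condition fails for $J$, then some unit $y\in\mathbb R^m$ has $\operatorname{dist}(A^{\rm T}y,E_J)\le R\gamma$. For fixed $y$, the component of $A^{\rm T}y$ in $E_J^\perp$ is a projection of $A$ of dimension $n-|J|$. A net of at most $(3/\gamma)^m$ points bounds the probability by $C^n\gamma^{n-|J|-m}\le C^n\gamma^{\rho n}$.

Summing over the at most $2^n$ sets $J$ proves the first estimate. The last argument with $J=\emptyset$ proves the second. □

*Proof of Lemma 3.1* The product of the spectral values of $z^2$ is a nonzero polynomial in $(x,y)$. By continuity, we may assume that it does not vanish, that is, $z\in\operatorname{int}\mathcal K$.

By [13, Proposition 3.4], $z^2=u^2+v^2$ implies $L_z^2\succeq L_u^2+L_v^2$, and hence $\|L_uL_z^{-1}\|\le1$. We apply this to

$$z^2=\Big(x+\frac{\tau-2}2y\Big)^2+\frac{\tau(4-\tau)}4y^2=\frac\tau4(x+y)^2+\frac{4-\tau}4(x-y)^2.$$

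The first decomposition and (7) give $\|g\|\le2\|\phi\|$, and symmetry gives the same bound for $h$. The second shows that $B=\frac\tau2L_{x+y}L_z^{-1}$ has norm at most $\sqrt\tau$. Since $g+h=(B-2I)\phi$, part (c) follows.

Put $v=x-(x-y)_+$. The pair $(x-v,y-v)$ is complementary, so $\phi_\tau$ vanishes there. On the segment from this pair to $(x,y)$, the vector $z$ is interior except at finitely many points, and its derivative $B^{\rm T}v$ has norm at most $\sqrt\tau\|v\|$. Thus $\|\phi+2v\|\le\sqrt\tau\|v\|$, which gives (a).

Inequality (56) of [9] states that $\langle g,h\rangle\ge\frac\tau4\|L_\phi L_z^{-1}\phi\|^2$. Since $\langle L_\phi L_z^{-1}\phi,z\rangle=\|\phi\|^2$, the Cauchy–Schwarz inequality completes (b).

Finally, $\|z\|^2=\|x+y\|^2-(4-\tau)\langle x,y\rangle$, which gives the first bound in (d). It also gives $\|z\|\le\|x+y\|$ when $\langle x,y\rangle\ge0$, and the second bound follows. □
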